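# Global convergence to synchronization modes in bipartite oscillator networks on and near the Ott–Antonsen manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations of identical Kuramoto–Sakaguchi oscillators coupled only to each other have linearly stable states of full synchrony (S) and, in the Ott–Antonsen (OA) limit, of partial synchrony (PS). We prove that this phase diagram is global. We assume nonzero couplings and detuning, a total phase lag that is not a multiple of π, and parameters off explicit bifurcation curves. Then almost every solution of the OA equations converges to a stable S- or PS-state. In finite networks, almost every solution starting within a size-independent distance of the OA manifold converges exponentially to the S-state or to an exact two-frequency PS-state. This covers uniformly random initial phases, up to a probability exponentially small in the size of the smaller population. For equal couplings and large detuning, we also bound both order parameters for almost all initial phases. Some restriction is necessary: with two oscillators per population, there are parameters in the PS region at which an open set of solutions never synchronizes either population.

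---

Collective rhythms can be generated by two populations that drive one another, even if neither has internal coupling. The standard example is a circuit of excitatory and inhibitory neurons, which reduces at weak coupling to a phase model [1,2].

We study the resulting bipartite Kuramoto–Sakaguchi (KS) model [3],

$$\dot\theta_i^\sigma=\omega_\sigma-\frac{k_\sigma}{N_{\sigma'}}\sum_{j=1}^{N_{\sigma'}}\sin(\theta_i^\sigma-\theta_j^{\sigma'}-\alpha_\sigma),\qquad i=1,\dots,N_\sigma. \tag{1}$$

Here $\sigma\in\{A,B\}$, the opposite population is $\sigma'$, and $k_\sigma$ is the coupling acting on $\sigma$. The order parameters are $z_\sigma=N_\sigma^{-1}\sum_je^{i\theta_j^\sigma}$, and the detuning is $\Delta=\omega_A-\omega_B$.

Pomés, Pietras and Montbrió [1] identified the S- and PS-states of this model and obtained a phase diagram from linear stability. Their analysis of PS-states concerns infinite populations on the OA manifold [4]. If one population is synchronized from the outset, Eq. (1) becomes a star network, whose reduced equation was studied in Refs. [5,6].

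These analyses leave two questions open. First, they do not exclude other attractors, and two-population KS networks with self-coupling can even be chaotic [7]. Second, a finite network never lies on the OA manifold. Identical oscillators have constants of motion [8,9], so the manifold does not attract them [10], and the collective dynamics off it can differ [11].

In this Letter, we answer the first question on the OA manifold (Theorem 1) and carry the answer over to finite networks near it, for all time (Theorem 2). The main new ingredient is a Lyapunov function for the two-population OA equations. Theorem 3 gives weaker information far from the manifold, for equal couplings and large detuning. Theorem 4 shows that the phase diagram can fail for four oscillators.

We assume $k_Ak_B\,\Delta\sin(\alpha_A+\alpha_B)\ne0$. A negative $k_\sigma$ is absorbed by adding $\pi$ to $\alpha_\sigma$. A shift of the B-phases equalizes the lags [1], and $\theta\to-\theta$ reverses the signs of the lags and frequencies. We may therefore take

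$$k_A,k_B>0,\qquad \alpha_A=\alpha_B=\alpha\in(0,\pi/2).$$

Put $c=\cos\alpha$, $s=\sin\alpha$, and

$$\beta_\sigma=k_\sigma+k_{\sigma'}\cos2\alpha,\qquad 
\Delta_\sigma=\begin{cases}\sqrt{k_\sigma(2\beta_\sigma-k_\sigma)},&\alpha<\pi/4,\\ \beta_\sigma,&\alpha\ge\pi/4.\end{cases}$$

We call the parameters *regular* if

$$|\Delta|\notin\{0,\,|\beta_A|,\,|\beta_B|,\,|\Delta_A|,\,|\Delta_B|\}.$$

For $k_A=k_B$ and $\Delta>0$, this removes exactly the transcritical curve $\alpha_M$ and the saddle-node curve $\alpha_{PS}$ of Ref. [1]. In Theorems 1 and 2 and their proofs, the parameters are regular, and constants in $O(\cdot)$ depend only on $k_A,k_B,\alpha,\Delta$.

***Existence and stability of S- and PS-states.—*** We first recall the local picture [1,5,6] in suitable variables. Equation (1) reads $\dot\theta=\omega_\sigma+\mathrm{Im}(h_\sigma e^{-i\theta})$, with $h_\sigma=k_\sigma e^{i\alpha}z_{\sigma'}$. Thus each $e^{i\theta_j^\sigma}$ solves

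$$\dot w_\sigma=i\omega_\sigma w_\sigma+\tfrac12(h_\sigma-\bar h_\sigma w_\sigma^2). \tag{2}$$

The OA equations are Eq. (2) with $h_\sigma=k_\sigma e^{i\alpha}w_{\sigma'}$ and $|w_\sigma|\le1$. Let $\mathcal M$ be their phase space modulo common rotations, with the quotient metric. In the variables $a=|w_A|^2$, $b=|w_B|^2$ and $W=w_A\bar w_B=X+iY$, they become

$$\begin{aligned}
\dot a&=k_A(1-a)(cX+sY),\qquad \dot b=k_B(1-b)(cX-sY),\\
\dot W&=i\Delta W+\tfrac{k_A}2(e^{i\alpha}b-e^{-i\alpha}W^2)+\tfrac{k_B}2(e^{-i\alpha}a-e^{i\alpha}W^2).
\end{aligned}\tag{3}$$

Set $H_\sigma=-\log(1-|w_\sigma|^2)\ge0$. Then

$$\dot H_\sigma=-\mu_\sigma,\qquad \mu_A=-k_A(cX+sY),\quad \mu_B=-k_B(cX-sY). \tag{4}$$

So $\mu_\sigma$ is the growth rate transverse to the invariant face $|w_\sigma|=1$.

On the edge $a=b=1$, write $W=e^{i\phi}$. We obtain the Adler equation

$$\dot\phi=\Delta-k_A\sin(\phi-\alpha)-k_B\sin(\phi+\alpha),\qquad \partial_\phi\dot\phi=\mu_A+\mu_B. \tag{5}$$

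Its equilibria are the S-states, with eigenvalues $\mu_A$, $\mu_B$ and $\mu_A+\mu_B$. All three are negative exactly when $|\phi|<\pi/2-\alpha$. On this interval, $\Delta-\dot\phi$ increases from $-\beta_A$ to $\beta_B$.

On the face $a=1$, put $e^{i\alpha}W=U+iV$, $\gamma=k_A\sin2\alpha>0$ and $Q=\Delta-\beta_BV$. Then

$$\dot U=\tfrac{k_B}2(1-U^2-V^2)-V(Q+\gamma U),\qquad \dot V=U(Q+\gamma U),\qquad \dot H_B=k_BU. \tag{6}$$

The equilibria with $b<1$, called $\mathrm{PS}_B$-states, are $(U,V)=(0,r)$, where

$$\Delta=F(r):=\beta_Br+k_B\frac{1-r^2}{2r},\qquad 0<|r|<1 .$$

There $\mu_A=-\gamma r$. The Jacobian within the face has trace $-\gamma r$ and determinant $-k_B(1-r^2)F'(r)/2$.

Hence roots with $r<0$ repel transversally. A root with $r>0$ is a sink if $F'(r)<0$, and we call it a *PS saddle* if $F'(r)>0$. On $(0,1)$ the function $F$ is strictly convex, with $F(0^+)=\infty$ and infimum $\Delta_B$. Regularity therefore excludes a root in $(0,1)$ with $F'(r)=0$.

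Exchanging the labels, which reverses $\Delta$, gives the $\mathrm{PS}_A$-states on the face $b=1$. We obtain the following *stable states*, each unique when it exists.

| State | Synchronized populations | Exists if and only if |
|---|---|---|
| S | A and B | $-\beta_A<\Delta<\beta_B$ |
| $\mathrm{PS}_B$ | A | $\Delta>\Delta_B$ |
| $\mathrm{PS}_A$ | B | $\Delta<-\Delta_A$ |

The stable $\mathrm{PS}_B$-state has

$$r=\frac{k_B}{\Delta+\sqrt{\Delta^2-k_B(2\beta_B-k_B)}}. \tag{7}$$

Finally, consider incoherence, $w_A=w_B=0$. In the frame $\omega_A=-\omega_B$, its eigenvalues are $\pm\frac12\sqrt{k_Ak_Be^{2i\alpha}-\Delta^2}$. The radicand is not real, so incoherence is a hyperbolic saddle in $\mathbb C^2$.

***Global dynamics of the Ott–Antonsen equations.—*** We now show that the table accounts for almost every solution.

**Theorem 1.** *For regular parameters, every solution of Eq. (3) with $a,b<1$ converges to a stable state, a PS saddle, or incoherence. Lebesgue-almost every solution converges to a stable state.*

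Since $X^2-Y^2=ab-2Y^2$, the real part of the equation for $W$ is

$$\dot X=R-YG,\qquad G=\Delta-s(k_B-k_A)X, \tag{8}$$

where

$$R=\tfrac c2\big[k_Ab(1-a)+k_Ba(1-b)\big]+c(k_A+k_B)Y^2\ge0 .$$

The function $R$ vanishes only at incoherence and at the two edge points $W=\pm1$. By Eq. (4), the quantity

$$\eta=\frac1{2s}\Big(\frac{H_A}{k_A}-\frac{H_B}{k_B}\Big)$$

satisfies $\dot\eta=Y$. This gives a Lyapunov function on each side of $G=0$:

$$E=\eta+\int^X\frac{dX}{G},\qquad \dot E=\frac RG. \tag{9}$$

For equal couplings, it is simply $E=\eta+X/\Delta$. On the face $a=1$, Eq. (6) gives a second Lyapunov function on each side of $Q=0$:

$$L=\int^V\frac{dV}{Q}-\frac{H_B}{k_B},\qquad \dot L=\frac{\gamma U^2}{Q}. \tag{10}$$

For later use we prove a version of Theorem 1 that tolerates errors. A *$\delta$-solution* is a solution of Eq. (2) with $|w_A|,|w_B|<1$ and continuous fields satisfying $|h_\sigma-k_\sigma e^{i\alpha}w_{\sigma'}|\le2\pi k_\sigma\delta$.

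**Proposition.** *For every $\rho>0$ there is $\delta_0>0$ with the following property. Each $\delta$-solution with $\delta\le\delta_0$ eventually remains within $\rho$ of a single equilibrium, which is a stable state, a PS saddle, or incoherence.*

*Proof.* Steps 1 and 2 are standard chain-recurrence arguments [12,13].

*Step 1: a limiting set.* Let $\hat{\mathcal M}$ be the closure of the graph of $\eta$ in $\mathcal M\times[-\infty,\infty]$, with the second factor metrized by $\tanh$. Equations (3) and $\dot\eta=Y$ define a continuous flow $\Phi^t$ on this compact space. On it, $\eta=+\infty$ implies $a=1$, and $\eta=-\infty$ implies $b=1$.

Along a $\delta$-solution, $\dot H_\sigma=\mathrm{Re}(h_\sigma\bar w_\sigma)=-\mu_\sigma+O(\delta)$. Hence $\dot\eta=Y+O(\delta)$, uniformly up to the boundary. By Gronwall's inequality, a $\delta$-solution follows $\Phi^t$ with error $O(\delta)$ on time intervals of bounded length.

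Suppose the Proposition fails for a sequence of $\delta_n$-solutions with $\delta_n\to0$. Their limit sets in $\hat{\mathcal M}$ are compact and connected. Along a subsequence they converge in Hausdorff distance to a compact connected set $\Lambda$. The Gronwall estimate shows that $\Lambda$ is forward invariant.

For any $p\in\Lambda$ and $\kappa>0$, there is a closed chain $p=p_0,\dots,p_m=p$ in $\Lambda$, with $m\ge1$ and

$$\mathrm{dist}(\Phi^{t_i}p_i,\,p_{i+1})<\kappa,\qquad t_i\in[1,2].$$

Indeed, for large $n$, take a late segment of the $n$th solution, of duration at least 1, that begins and ends near $p$. Sample it at time steps in $[1,2]$, and replace the samples by nearby points of $\Lambda$.

*Step 2: barriers.* Let $f:\Lambda\to[-\infty,\infty]$ be continuous. Call a finite level $f_0$ a *barrier* if all orbits starting on it satisfy $f>f_0$ for all $t>0$, or if all satisfy $f<f_0$ for all $t>0$.

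A barrier is never attained on $\Lambda$. In the first case, $\Phi^{[1,2]}\{f\ge f_0\}$ is a compact subset of $\{f>f_0\}$. For small $\kappa$, a chain starting on the level then stays in $\{f>f_0\}$ and cannot close. The second case is symmetric.

Since $\Lambda$ is connected, two consequences follow.

- If all but finitely many levels of $f$ are barriers, then $f$ is constant.
- If the projection of $\Lambda$ to $\mathcal M$ contains a hyperbolic sink or source, it equals that point. The small positive levels of a local Lyapunov function are barriers.

*Step 3: reduction to a face.* If $k_A=k_B$, then $G=\Delta\ne0$. Otherwise,

$$\dot G=s(k_B-k_A)(YG-R).$$

By variation of constants, $G=0$ is a barrier unless it contains an equilibrium with $R=0$. Incoherence has $G=\Delta\ne0$. The edge points $W=\pm1$ have $\dot\phi=G$ and $\mu_\sigma=\mp k_\sigma c$. They are thus equilibria exactly when $G=0$, and then $W=1$ is a hyperbolic sink and $W=-1$ a hyperbolic source.

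So either $\Lambda$ projects to such a point, or $G$ has a fixed nonzero sign on $\Lambda$. In the latter case, $E$ is strictly monotone on every orbit with finite $\eta$, except incoherence. By Step 2, $E$ is constant. Therefore $\Lambda$ is incoherence, or $\eta\equiv+\infty$, or $\eta\equiv-\infty$. By symmetry it remains to consider $\eta\equiv+\infty$, so that $\Lambda$ lies in the face $a=1$.

*Step 4: the face.* If $\beta_B=0$, then $Q=\Delta\neq0$. Otherwise,

$$\dot Q=-\beta_B(UQ+\gamma U^2).$$

An orbit segment with $Q=U=0$ would have $V=\pm1$ by Eq. (6), giving $|\Delta|=|\beta_B|$. Regularity excludes this, so $Q=0$ is a barrier. Thus $Q$ has a fixed nonzero sign on $\Lambda$.

Where $b<1$, the function $L$ is then strictly monotone except at the finitely many equilibria. By Step 2 it is constant. So $\Lambda$ is a $\mathrm{PS}_B$-state or lies in the edge.

*Step 5: the edge.* If Eq. (5) has two equilibria, they are a sink and a source within the edge, and $\Lambda$ is one of them by Step 2. Otherwise the edge is uniquely ergodic. In both cases, $\Lambda$ carries a unique invariant probability measure, with average $\langle\cdot\rangle$.

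Averaging $\dot V/Q$ gives

$$\langle\mu_B\rangle=-k_B\langle U\rangle=k_B\gamma\langle U^2/Q\rangle\ne0 .$$

Here $U$ cannot vanish along an orbit, because $\dot U=-VQ\neq0$ at edge points with $U=0$. The edge also lies in the face $b=1$, so the symmetric argument gives $\langle\mu_A\rangle\ne0$.

By Eq. (5), $\langle\mu_A\rangle+\langle\mu_B\rangle=\langle\partial_\phi\dot\phi\rangle$. This vanishes for a periodic orbit and for a saddle-node. Hence either $\Lambda$ is the stable S-state, or some $\langle\mu_\sigma\rangle$ is positive.

*Step 6: contradiction.* By the choice of the $\delta_n$-solutions, $\Lambda$ cannot project to an equilibrium listed in the Proposition. In every remaining case, it projects to a uniquely ergodic set with $\langle\mu_\sigma\rangle>0$ for some $\sigma$.

There is then $T$ such that $\int_0^T\mu_\sigma\,dt\ge2$ on every orbit in $\Lambda$. For large $n$, the function $H_\sigma$ decreases by at least 1 on every late interval of length $T$ of the $n$th solution. This contradicts $0\le H_\sigma<\infty$. ∎

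Theorem 1 follows by taking $\delta=0$ and letting $\rho\to0$. The stable manifolds of the finitely many hyperbolic saddles have measure zero. ∎

***Self-organized quasiperiodicity in finite networks.—*** The OA manifold consists of pairs of Poisson distributions $P_w$, $|w|<1$. Here $P_w$ is the image of the uniform distribution on the circle under $M_w(\xi)=(w+\xi)/(1+\bar w\xi)$. We measure the distance of a finite configuration from the manifold by

$$\delta(\theta,w)=\max_\sigma\ \sup_{\text{arcs }I}\Big|\frac{\#\{j:\theta_j^\sigma\in I\}}{N_\sigma}-P_{w_\sigma}(I)\Big|,\qquad D(\theta)=\inf_w\delta(\theta,w).$$

Arcs consisting of one point show that $\delta\ge1/N_\sigma$.

**Theorem 2.** *For regular parameters there are $D_0,C>0$, independent of $N_A$ and $N_B$, with the following property. For Lebesgue-almost every initial condition with $D<D_0$, the solution of Eq. (1) converges exponentially to an exact solution associated with one of the stable states.*

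*(i) For the S-state, the limit is the fully synchronized, phase-locked solution.*

*(ii) For the $\mathrm{PS}_B$-state, the limit has the form*

$$\theta_i^A=\Omega_At+u_0(t),\qquad \theta_j^B=\Omega_Bt+u_j(t).$$

*The functions $u_0,u_1,\dots,u_{N_B}$ have the common period $2\pi/(\Omega_A-\Omega_B)$, and the B-phases are pairwise distinct. With $r$ given by Eq. (7), the relations*

$$z_A\bar z_B\approx re^{i(\pi/2-\alpha)},\qquad \Omega_A\approx\omega_B+k_B\frac{1+r^2}{2r},\qquad \Omega_B\approx\omega_B+k_Br \tag{11}$$

*hold for this limit at all times, with errors at most $CD$.*

*(iii) For the $\mathrm{PS}_A$-state, the same holds with the labels exchanged.*

*If $N_A,N_B>1/D_0$, each stable state that exists is realized by a set of initial conditions of positive measure.*

Part (ii) is the self-organized quasiperiodicity described in Ref. [1], now at finite size. The mean field $z_B$ rotates at the mean frequency $\Omega_A$, while every B-oscillator has the smaller mean frequency $\Omega_B$.

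*Proof.* We discard the null set on which two phases of one population coincide. We choose $\rho$ small below, and then $\delta_0\ll\rho$ as in the Proposition.

*Step 1: the network follows a $\delta$-solution.* Choose $w(0)$ with $\delta=\delta(\theta(0),w(0))<\delta_0$. Let $w_\sigma$ solve Eq. (2) with the true fields $h_\sigma=k_\sigma e^{i\alpha}z_{\sigma'}$. Following Watanabe and Strogatz [8,9], write

$$\zeta_j:=e^{i\theta_j}=M_w(e^{i\vartheta_j})$$

in each population. Then $\vartheta_j=2\arg(\zeta_j-w)-\theta_j$, and Eq. (2) gives $\frac d{dt}\log(\zeta_j-w)=i\omega-\frac12\bar h(\zeta_j+w)$. Hence

$$\dot\vartheta_j=\omega+\mathrm{Im}(h\bar w). \tag{12}$$

The $\vartheta_j$ rotate rigidly. Since $M_w$ maps arcs to arcs, $\delta$ is the larger of their two discrepancies from the uniform distribution, and it is conserved.

For fixed differences $\vartheta_j-\vartheta_1$, write $z=w+q(w,\vartheta_1)$. Integration by parts gives Koksma's inequality: for smooth periodic $f$,

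$$\Big|\frac1N\sum_jf(\vartheta_j)-\frac1{2\pi}\int_0^{2\pi}f\Big|\le\delta\int_0^{2\pi}|f'| .$$

The function $M_w(e^{i\vartheta})$ has mean $w$ and total variation $2\pi$. Thus $|q|\le2\pi\delta$ for all $|w|<1$. Applied to its derivatives, the inequality gives $\|q\|_{C^1}=O(\delta)$ for $w$ in a fixed compact subset of the disc.

So $w(t)$ is a $\delta$-solution. It eventually stays within $\rho$ of an equilibrium listed in the Proposition.

*Step 2: clustering.* Suppose $|w_\sigma|=1$ at this equilibrium, so that $\mu_\sigma<0$ there. At late times, $h_\sigma e^{-i\arg w_\sigma}=g_*+O(\rho)$ for a constant $g_*$ with $\mathrm{Re}\,g_*=-\mu_\sigma$. All the angles $\varphi=\theta_j^\sigma-\arg w_\sigma$ obey one equation,

$$\dot\varphi=\mathrm{Im}[g_*(e^{-i\varphi}-1)]+O(\rho),$$

whose error is $O(\rho)$ in $C^1$ with respect to $\varphi$.

The leading term has exactly two zeros. One is $0$, with slope $\mu_\sigma<0$. The other, $\varphi^\dagger$, has slope $-\mu_\sigma>0$. Each oscillator therefore eventually stays within $O(\rho)$ of one of them.

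Two distinct oscillators near $\varphi^\dagger$ separate exponentially, so at most one can stay there. We call it the *stray* and call the others the *cluster*.

*Step 3: local coordinates.* For each population treated in Step 2, let $\psi_\sigma$ be the phase of one cluster member. Measure the other phases from $\psi_\sigma$. Denote the cluster offsets by $x$ and the stray offsets, if any, by $y$. With $g_\sigma=h_\sigma e^{-i\psi_\sigma}$, every offset $\xi$ satisfies

$$\dot\xi=\mathrm{Im}[g_\sigma(e^{-i\xi}-1)].$$

Let $m_\sigma=z_\sigma e^{-i\psi_\sigma}$, which is the population mean of $e^{i\xi}$. The remaining variables $v,\chi$ are chosen as follows.

- At the S-state, $v=\psi_A-\psi_B$ and there is no $\chi$. Then $g_A=k_Ae^{i(\alpha-v)}m_B$, $g_B=k_Be^{i(\alpha+v)}m_A$ and $\dot v=\Delta+\mathrm{Im}(g_A-g_B)$.
- At a $\mathrm{PS}_B$-state, $v=w_Be^{-i\psi_A}$ and $\chi=\vartheta_1^B-\psi_A$. With $g_A=k_Ae^{i\alpha}[v+q(v,\chi)]$ and $g=k_Be^{i\alpha}m_A$,
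$$\dot v=-i(\Delta+\mathrm{Im}\,g_A)v+\tfrac12(g-\bar gv^2),\qquad \dot\chi=-\Delta-\mathrm{Im}\,g_A+\mathrm{Im}(g\bar v). \tag{13}$$
The case $\mathrm{PS}_A$ is symmetric.
- At incoherence, $v=(w_A,w_B)$ and $\chi=(\vartheta_1^A,\vartheta_1^B)$. These obey Eqs. (2) and (12), in the frame $\omega_A=-\omega_B$.

For fixed differences $\vartheta_j-\vartheta_1$ in the unsynchronized populations, each system is closed. The solution eventually stays in a closed convex box $\mathcal B$. In this box, $x$, $v-v_*$ and $y-\varphi^\dagger$ are $O(\rho)$, where $v_*$ is the equilibrium value. The variable $\chi$ is lifted to real values and is unrestricted.

On $\mathcal B$, in the order $(x,v,\chi,y)$ and in the maximum norm, the Jacobian is

$$\begin{pmatrix}\mu&0&0&0\\ *&J&0&0\\ *&*&0&0\\ *&*&0&-\mu\end{pmatrix}+O(\rho). \tag{14}$$

Here $\mu$ denotes a diagonal block with the negative entries $\mu_\sigma$. The starred blocks are bounded independently of $N_A,N_B$, because the offsets act on other variables only through the means $m_\sigma$. The zero blocks arise from three estimates:

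- $e^{-ix_j}-1=O(\rho)$;
- $\partial_\chi q=O(\delta)$;
- a stray has weight $1/N_\sigma\le\delta$ in $m_\sigma$.

The matrix $J$ is the OA linearization within the edge, the face, or $\mathbb C^2$, respectively. It is hyperbolic, and it has an unstable direction unless the equilibrium is a stable state.

Choose $\lambda>0$, at most the relevant $|\mu_\sigma|$, and adapted norms in which $J$ contracts its stable subspace and expands its unstable subspace at rate at least $\lambda$. Use the weighted norm

$$\max\big(|x|_\infty,\ \tau\|v^s\|,\ \tau\|v^u\|,\ \tau^2|\chi|_\infty,\ \tau^2|y|_\infty\big).$$

In this norm, the Jacobian differs from $\mathrm{diag}(\mu,J,0,-\mu)$ by $O(\tau+\rho/\tau^2)$. Choosing $\tau$ and then $\rho$ small makes this difference at most $\lambda/4$.

*Step 4: saddles and strays have measure zero.* Suppose that $J$ has an unstable direction or that there is a stray. Consider two solutions that remain in $\mathcal B$. Let $d_+$ be the norm of the $(v^u,y)$ part of their difference, and $d_0$ the norm of the rest. While $d_+>d_0$, their right derivatives satisfy

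$$\dot d_+\ge\tfrac34\lambda d_+,\qquad \dot d_0\le\tfrac14\lambda d_+ .$$

The inequality $d_+>d_0$ therefore persists, and $d_+$ grows without bound. This is impossible in $\mathcal B$.

Thus the closed set of points whose forward orbits stay in $\mathcal B$ meets each translate of the $(v^u,y)$ subspace at most once. By Fubini's theorem it is null.

Now integrate over the suppressed coordinates: the conserved differences, the common phase, and the $w_\sigma$ of clustered populations. Take the countable union over equilibria, labelings and integer entry times. Since the flow consists of diffeomorphisms, the exceptional pairs $(\theta(0),w(0))$ form a null set.

Put $D_0=\delta_0/2$. The function $\delta(\theta,w)$ is continuous, so the set of $w$ with $\delta(\theta,w)<2D(\theta)$ is open and nonempty. By Fubini's theorem, almost every $\theta(0)$ with $D<D_0$ has a nonexceptional choice of $w(0)$ with $\delta<2D$. For this choice, the equilibrium is a stable state and there are no strays.

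*Step 5: convergence.* At the S-state, Eq. (14) now describes a contraction, and $(x,v)=(0,v_*)$ is an exact equilibrium. So $(x,v)$ converges exponentially, as does $\dot\psi_A=\omega_A+\mathrm{Im}\,g_A$. This proves (i).

At the $\mathrm{PS}_B$-state, $v_*=-ire^{i\alpha}$. Equation (13) gives

$$\dot\chi=-\nu+O(\rho),\qquad \nu=k_B\frac{1-r^2}{2r}>0 .$$

Use $-\chi$ as time. The resulting equation for $(x,v)$ is $2\pi$-periodic. Since $(\dot x,\dot v)=O(\rho)$, its Jacobian is $\nu^{-1}$ times the $(x,v)$ block of Eq. (14), up to $O(\rho)$. For small $\rho$, solutions in $\mathcal B$ therefore approach one another at rate at least $\lambda/(2\nu)$.

On the invariant subspace $x=0$, the vector field at $v_*$ is $O(\delta)$. Hence a ball of radius $O(\delta)$ about $v_*$ is forward invariant, and the period map contracts it. Its fixed point gives a periodic solution $v^\circ(\chi)=v_*+O(\delta)$. Our solution converges exponentially to $(0,v^\circ)$.

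The derivatives $dt/d\chi$ and $d\psi_A/d\chi$ then differ from those of the periodic solution by exponentially small terms. Integrating gives exponential convergence, in the original time, to a time-shifted and rotated copy of that solution.

Over one period, $v$ returns and $\chi$ decreases by $2\pi$, so each $\theta_j^B-\psi_A$ decreases by $2\pi$. This gives the form in (ii), with $\Omega_A-\Omega_B=\nu+O(\delta)$. The B-phases are distinct because the $\vartheta_j^B$ are. Moreover,

$$z_A\bar z_B=\bar v_*+O(\delta),\qquad \dot\psi_A=\omega_A-k_Ar\cos2\alpha+O(\delta).$$

Together with $\Delta=F(r)$, these give Eq. (11). Part (iii) is symmetric.

Finally, equally spaced $\vartheta_j$ have $\delta=1/\min(N_A,N_B)$. For small $\delta_0$, a $\delta$-solution starting close to a hyperbolic sink stays close to it. If $N_A,N_B>1/D_0$, each stable state is therefore selected by a nonempty open set of pairs $(\theta(0),w(0))$. The preceding arguments give the last assertion. ∎

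**Corollary.** *For regular parameters, draw the initial phases independently from the uniform distribution, or from any Poisson distribution in each population. With $N=\min(N_A,N_B)$, the convergence in Theorem 2 holds with probability at least $1-4e^{-ND_0^2/2}$. The errors in Eq. (11) are $O(N^{-1/2})$ in probability.*

*Proof.* For $N$ independent samples, the empirical distribution function deviates from the true one by more than $u$ with probability at most $2e^{-2Nu^2}$ [14]. The discrepancy over arcs is at most twice this deviation. Hence $\mathbb P(D\ge u)\le4e^{-Nu^2/2}$. The initial law is absolutely continuous, so Theorem 2 applies. ∎

***Partial synchrony far from the OA manifold.—*** At large detuning, a corrected Lyapunov function works without any condition on $D$.

**Theorem 3.** *Let $k_A=k_B=K$, $N_A,N_B\ge2$ and $\Delta\cos\alpha>2K$. For almost every initial condition,*

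$$\liminf_{t\to\infty}|z_A|\ge1-\frac2{N_A},\qquad \limsup_{T\to\infty}\frac1T\int_0^T|z_B|^2dt\le\frac{4K}{\Delta\sin2\alpha}.$$

*Proof.* Set $K=1$. In this proof, $a$, $b$ and $W=X+iY$ are formed from $z_A,z_B$. We use the Watanabe–Strogatz potential [8],

$$\mathcal H_\sigma=-\binom{N_\sigma}2^{-1}\sum_{i<j}\log\Big|\sin\frac{\theta_i^\sigma-\theta_j^\sigma}2\Big|\ge0 .$$

Equation (2) gives $\frac d{dt}\log|\zeta_i-\zeta_j|=-\frac12\mathrm{Re}[\bar h(\zeta_i+\zeta_j)]$. Hence $\dot{\mathcal H}_A=cX+sY$ and $\dot{\mathcal H}_B=cX-sY$. The divergence of Eq. (1) is $-N_A\dot{\mathcal H}_A-N_B\dot{\mathcal H}_B$. The flow thus preserves the measure $e^{N_A\mathcal H_A+N_B\mathcal H_B}d\theta$.

With $z_{\sigma,2}=N_\sigma^{-1}\sum_je^{2i\theta_j^\sigma}$, we have

$$\dot W=i\Delta W+\tfrac12(e^{i\alpha}b+e^{-i\alpha}a-P),\qquad P=e^{-i\alpha}z_{A,2}\bar z_B^2+e^{i\alpha}z_A^2\bar z_{B,2}.$$

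Since $|\dot\theta_j^\sigma-\omega_\sigma|\le|z_{\sigma'}|$,

$$|\dot P-2i\Delta P|\le4|z_Az_B|+2|z_A|^3+2|z_B|^3\le4(a+b).$$

The bounded function $\tilde W=W+P/(4i\Delta)$ therefore satisfies

$$\Big|\dot{\tilde W}-i\Delta W-\tfrac12(e^{i\alpha}b+e^{-i\alpha}a)\Big|\le\frac{a+b}\Delta. \tag{15}$$

Taking real parts gives

$$\dot{\mathcal E}\ge\Big(\frac c2-\frac1\Delta\Big)(a+b),\qquad \mathcal E=\mathrm{Re}\,\tilde W+\frac\Delta{2s}(\mathcal H_A-\mathcal H_B).$$

If $\mathcal E$ stays bounded, then $\int_0^\infty(a+b)\,dt<\infty$. Since $|\dot{\mathcal H}_\sigma|\le(a+b)/2$, both $\mathcal H_\sigma$ then stay bounded.

For each $n$, the points whose forward orbits satisfy $\mathcal H_A,\mathcal H_B\le n$ form a forward-invariant set of finite invariant measure. By Poincaré recurrence, almost all of them are recurrent. On a recurrent orbit $\mathcal E$ is constant, so $z_A=z_B=0$, which defines a null set. Hence $\mathcal E\to\infty$, and thus $\mathcal H_A\to\infty$, almost everywhere.

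In the representation $\zeta_j=M_{w_A}(e^{i\vartheta_j})$, the $\vartheta_j$ have fixed nonzero differences. So $\mathcal H_A\to\infty$ forces $|w_A|\to1$. Now

$$|M_w(\xi)-w|=\frac{1-|w|^2}{|1+\bar w\xi|}.$$

This tends to zero uniformly outside any arc of fixed length centered at $-w/|w|$. A short enough arc contains at most one $e^{i\vartheta_j}$, which proves the first bound.

Equation (15) also gives

$$\frac d{dt}\mathrm{Im}(e^{i\alpha}\tilde W)\ge\Delta\dot{\mathcal H}_B+\frac b2\sin2\alpha-\frac2\Delta .$$

Integrating and using $\mathcal H_B\ge0$ proves the second bound. ∎

***Failure of the phase diagram for four oscillators.—*** Two-population networks with two oscillators in each population are known to have rich dynamics [7,15]. In the detuned bipartite model, they show that Theorem 2 cannot hold for all sizes and almost all initial phases. Let $J_1$ denote the Bessel function.

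**Theorem 4.** *Let $N_A=N_B=2$, $k_A=k_B=K$, $\Delta>0$ and $J_1(2K/\Delta)<0$, for example $\Delta=0.4K$. For all $\alpha<\pi/2$ sufficiently close to $\pi/2$, there is a nonempty open set of initial conditions with $\sup_{t\ge0}|z_\sigma|<1$ for both populations.*

For these parameters, the only stable state in the table is $\mathrm{PS}_B$.

*Proof.* Set $K=1$ and write $\theta_{1,2}^\sigma=\psi_\sigma\pm d_\sigma$, with $0<d_\sigma<\pi$. Put $\phi=\psi_A-\psi_B$ and

$$x=\cot d_A,\quad y=\cot d_B,\quad I=\sqrt{(1+x^2)(1+y^2)},\quad f=\tfrac12\log\frac{1+x^2}{1+y^2}.$$

Since $|z_\sigma|=|\cos d_\sigma|$, it suffices to keep $x$ and $y$ bounded. Equation (1) becomes

$$\dot x=I_y\cos(\phi-\alpha),\qquad \dot y=I_x\cos(\phi+\alpha),\qquad \dot\phi=\Delta-2c\,\frac{xy}I\sin\phi .$$

We find $\dot f=2s(xy/I)\sin\phi$. With $\epsilon=\cot\alpha$, it follows that $\phi+\epsilon f=\Delta t$ after a time shift. Consequently $\dot x=\mathcal K_y$ and $\dot y=-\mathcal K_x$ for the periodic Hamiltonian

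$$\mathcal K=sI\sin(\Delta t-\epsilon f)=I\sin\Delta t-\epsilon If\cos\Delta t+O(\epsilon^2).$$

Let $\Psi^u$ be the Hamiltonian flow of $I$. The symplectic substitution $(x,y)=\Psi^{-\cos(\Delta t)/\Delta}(p)$ removes the leading term. On compact sets, the period map is then, up to an analytic error $O(\epsilon^2)$, the time-$2\pi\epsilon/\Delta$ map of the averaged Hamiltonian

$$\bar{\mathcal K}(p)=\frac{I(p)}{2\pi}\int_0^{2\pi}f\big(\Psi^{(\cos\tau)/\Delta}p\big)\cos\tau\,d\tau .$$

We need three properties of this analytic function.

First, $\bar{\mathcal K}$ vanishes on both axes. Reflection in an axis reverses $\Psi$ and preserves $f$, so $f(\Psi^up)$ is even in $u$ when $p$ lies on that axis.

Second, for $p=(p_1,p_2)$ near the origin,

$$f(\Psi^up)=\tfrac12(p_1^2-p_2^2)\cos2u+p_1p_2\sin2u+O(|p|^4).$$

Hence $\bar{\mathcal K}=J_1(2/\Delta)\,p_1p_2+O(|p|^4)$. The origin is a hyperbolic saddle, and $\bar{\mathcal K}(\xi,\xi)$ is negative and strictly decreasing for small $\xi>0$.

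Third, $\bar{\mathcal K}>0$ far out in the open first quadrant. To see this, start an orbit of $\Psi$, of period $T$, on the positive $y$-axis. Along it, $f$ is even and $T/2$-periodic. It is strictly increasing on $[0,T/4]$, where $df/du=2xy/I$. Thus $f(\Psi^up)>f(\Psi^{-u}p)$ for $p$ in the open quadrant and $0<u<T/4$. This gives $\bar{\mathcal K}(p)>0$ whenever $T/4>1/\Delta$. Finally, $|d(\operatorname{arsinh}x)/du|<1$, so $T\to\infty$ as $I\to\infty$.

It follows that the negative level sets of $\bar{\mathcal K}$ in the first quadrant are compact and uniformly bounded. Levels close to zero are regular, because an analytic function has finitely many critical values on a compact set. The points $(\xi,\xi)$ with small $\xi>0$ therefore lie on a smooth family of closed orbits of $\bar{\mathcal K}$. Their periods diverge as $\xi\to0$, since they pass close to the saddle.

On some annulus of this family, the period map thus has the action-angle form

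$$(\vartheta,j)\mapsto(\vartheta+\epsilon\,\varpi(j),\,j)+O(\epsilon^2),\qquad \varpi'(j)\neq0 .$$

The map preserves area in the plane, so every closed curve encircling the annulus meets its image. Moser's small twist theorem [16] states that a real-analytic map of this form, with this intersection property and with the error bound holding on a fixed complex neighborhood, has an invariant encircling curve for all small $\epsilon>0$.

Apply the theorem in two disjoint subannuli. The two curves bound an invariant open annulus, and solutions starting in it have bounded $x,y$. Varying the initial time and the common phase gives an open set of initial conditions for Eq. (1). ∎

***Conclusions.—*** For regular parameters, the S- and PS-states attract almost every solution of the bipartite OA equations, whatever the ratio of the couplings. The same alternatives govern almost every finite configuration near the OA manifold, and hence large networks with uniformly random initial phases, with high probability. In the finite PS-state, one population synchronizes exactly and the other performs a two-frequency motion.

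We have not treated the excluded bifurcation curves. The constant $D_0$ comes from a compactness argument and is not explicit, so Theorem 2 does not certify a particular size, such as the $N=8$ simulated in Ref. [1]. Theorem 4 shows that very small networks can behave differently.

**References**

[1] P. Pomés, B. Pietras, and E. Montbrió, *Synchronization modes in bipartite oscillator networks*, arXiv:2606.20345.

[2] E. Montbrió and D. Pazó, Phys. Rev. Lett. **120**, 244101 (2018).

[3] H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).

[4] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[5] V. Vlasov, A. Pikovsky, and E. E. N. Macau, *Star-type oscillatory networks with generic Kuramoto-type coupling*, arXiv:1601.02924.

[6] H. Chen, Y. Sun, J. Gao, C. Xu, and Z. Zheng, *Order parameter analysis of synchronization transitions on star networks*, arXiv:1701.02592.

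[7] C. Bick, M. J. Panaggio, and E. A. Martens, *Chaos in Kuramoto oscillator networks*, arXiv:1802.05481.

[8] S. Watanabe and S. H. Strogatz, Phys. Rev. Lett. **70**, 2391 (1993); Physica D **74**, 197 (1994).

[9] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos **19**, 043104 (2009).

[10] J. R. Engelbrecht and R. Mirollo, *Is the Ott-Antonsen manifold attracting?*, arXiv:2002.07827.

[11] A. Pikovsky and M. Rosenblum, Phys. Rev. Lett. **101**, 264103 (2008).

[12] C. Conley, *Isolated Invariant Sets and the Morse Index* (AMS, 1978).

[13] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Lecture Notes in Math. **1709**, 1 (1999).

[14] P. Massart, Ann. Probab. **18**, 1269 (1990).

[15] O. Burylko, E. A. Martens, and C. Bick, *Symmetry breaking yields chimeras in two small populations of Kuramoto-type oscillators*, arXiv:2202.10807.

[16] J. Moser, Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II, 1 (1962); C. L. Siegel and J. K. Moser, *Lectures on Celestial Mechanics* (Springer, 1971), §§32–34.
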